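\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pa}{\phi^\alpha}
\newcommand{\da}{\psi^\alpha}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\QEDA}{\hfill$\blacksquare$}

\begin{document}
\title{Exact Limits of Primal-Dual Averaging under Primal and Dual Relative Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burns and Liang showed that three primal-dual averages solve an $L$-smooth problem with an $\alpha$-strongly convex regularizer at an accelerated rate, and they proposed relative smoothness as the next setting to study. We show that acceleration is impossible there, even if the problem \emph{and} its Fenchel dual are both relatively smooth. Let $\eta=\alpha/(L+\alpha)$ and $q=1-\eta$. For deterministic methods in high dimension with oracle access to the regularizer, we find the exact minimax error after $N$ rounds of parallel gradient queries. Relative to the initial certificate gap, it is $q^{N-1}$ under the primal condition, $q^N$ under the dual condition, and $q^{2N}(1+\eta)/(1+\eta^{2N+1})$ under both. One-average methods attain the first two values. A two-average method with four queries per round and a computable certificate attains the third. We also treat the fully known entropy regularizer on a simplex of exponential dimension. There, under both conditions, randomized methods with polynomially many feasible queries per round need $\Omega(\kappa/\log\kappa)$ rounds, where $\kappa=L/\alpha$.
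\end{abstract}

\section{Introduction}
In Poisson inverse problems, optimal design, and market equilibrium, the curvature of the objective is controlled by a reference function rather than by a norm~\cite{BBT17,BDX11,LFN18}. In this work, we determine how fast primal-dual methods can be under assumptions of this type. We consider the composite problem $\phi_*=\min_x\{\phi(x):=f(x)+h(x)\}$ through its regularization
\begin{equation}\label{eq:primal}
\pa_*=\min_{x\in\R^n}\{\pa(x):=f(x)+h^\alpha(x)\},\qquad h^\alpha:=h+\alpha w.
\end{equation}
Here $f:\R^n\to\R$ is convex and differentiable, and $h$ is closed, proper, and convex with bounded domain. The regularizer $w$ is closed and convex. On $\dom h$ it is strongly convex (the modulus plays no role) and satisfies $0\le w\le M$. The dual problem is
\begin{equation}\label{eq:dual}
\min_{s\in\R^n}\{\da(s):=G(s)+f^*(s)\},\qquad G(s):=(h^\alpha)^*(-s).
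\end{equation}

Burns and Liang~\cite{BL26} study methods for this pair that combine gradients, averaging, and a generalized linear minimization oracle (GLMO) for $h^\alpha$. They assume that $f$ is $L$-smooth and $w$ is $1$-strongly convex in a common norm. With $\kappa=L/\alpha$, their one- and two-average methods need $\tilde{\mathcal O}(\kappa)$ iterations, while their three-average method needs $\tilde{\mathcal O}(\sqrt\kappa)$. The choice $\alpha=\varepsilon/(2M)$ then yields an $\varepsilon$-solution of the original problem. They close by suggesting that their primal-dual correspondences may extend to relative smoothness.

That assumption can be placed on either of the two problems:
\begin{align}
&Lw-f\ \text{ is convex on }\dom h,\tag{P}\label{P}\\
&\kappa f^*-G\ \text{ is convex.}\tag{D}\label{D}
\end{align}
The norm assumptions imply both conditions. Either condition alone breaks the symmetry between~\eqref{eq:primal} and~\eqref{eq:dual} on which~\cite{BL26} is built, and imposing both restores it. We ask whether this symmetric assumption is enough for acceleration and, if it is not, what the second condition is worth.

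Several earlier works treat one condition at a time. Mirror descent and dual averaging converge under~\eqref{P}~\cite{BBT17,BDX11,LFN18}, and duality links them to conditional gradient methods~\cite{Bac15,GP23}. Conditions of type~\eqref{D} appear in dual space preconditioning~\cite{MPTD21} and as anisotropic smoothness~\cite{LTP23}. The closest lower bound is due to Dragomir, Taylor, d'Aspremont, and Bolte~\cite{DTdB22}. For the unregularized problem under~\eqref{P}, they show that mirror descent is optimal, up to a factor of about two, among span methods with oracle access to $w$. Aguirre and Ostrovskii~\cite{AO26} prove optimality up to a logarithmic factor when $w$ is the entropy and the dimension is at least quadratic in the number of steps. Neither work imposes~\eqref{D}. Exact minimax values are known in Euclidean geometry~\cite{Dro17,DT22,UBDT26}. We are not aware of any under relative smoothness.

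\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
\textbf{Assumption}&\textbf{Averages}&\textbf{Algorithm}&\textbf{Queries}&\textbf{Error}$/\Delta$&\textbf{Lower Bound}\\
\midrule
\eqref{P}&1&MDA&1&$q^{N-1}$&equal\\
\eqref{D}&1&GCG&1&$q^{N}$&equal\\
\eqref{P} and \eqref{D}&2&CA&4&$q^{2N}\frac{1+\eta}{1+\eta^{2N+1}}$&equal\\
\midrule
Norm&3&TAA~\cite{BL26}&1&$(1-\lambda)^{N-1}$&not studied\\
\bottomrule
\end{tabular}
\caption{Guarantees for~\eqref{eq:primal} after $N$ rounds. Here $\Delta$ is the initial certificate gap, $\eta=\alpha/(L+\alpha)$, $q=1-\eta$, and $\lambda>0$ solves $\kappa\lambda^2=1-\lambda$. ``Queries'' counts gradients per round. The lower bounds (Theorem~\ref{thm:lower}) apply to the deterministic methods of Definition~\ref{def:method}. The acronyms stand for modified dual averaging, generalized conditional gradient, coupled averaging, and three-average acceleration.}
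\label{tab}
\end{table}

\medskip
\noindent\textbf{Our contributions} For every $N\ge1$ and $\kappa>0$, we determine the minimax error after $N$ rounds of gradient queries under~\eqref{P}, under~\eqref{D}, and under both (Table~\ref{tab}). The lower bounds hold in high dimension for deterministic methods that access $h$ and $w$ through oracles. They need no span assumption, allow batches of any fixed size, and do not charge for GLMO calls. Under one condition, one average is exactly optimal. In particular, the bound of~\cite{BL26} for modified dual averaging cannot be improved by any constant factor on the class~\eqref{P}. Under both conditions, a two-average method with four queries per round is exactly optimal. Thus the second condition squares the contraction factor per round, and $\frac\kappa2\log(\Delta/\varepsilon)$ rounds remain necessary to reach error $\varepsilon$. Finally, we rule out a dimension-free accelerated rate under both conditions when $w$ is the known entropy, for randomized methods that query the simplex.

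\medskip
\noindent\textbf{Outline} Section~\ref{sec:pre} sets up the oracle model. Sections~\ref{sec:one} and~\ref{sec:two} give the upper bounds with one and two averages, and Section~\ref{sec:lower} matches them. Section~\ref{sec:ent} treats the entropy, and Section~\ref{sec:conc} lists open questions. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:pre}
Throughout, we write
\[
\kappa=\frac L\alpha,\qquad \eta=\frac1{\kappa+1},\qquad q=\frac\kappa{\kappa+1},\qquad\text{so that}\quad q+\eta=1,\quad \frac q\kappa=\eta.
\]
Let $X(s)$ be the unique minimizer of $\inner s\cdot+h^\alpha$. Standard conjugacy~\cite[Chapter 4]{Bec17} gives
\begin{equation}\label{eq:conj}
\begin{gathered}
G(s)=-\inner s{X(s)}-h^\alpha(X(s)),\qquad \nabla G(s)=-X(s),\qquad -s\in\partial h^\alpha(X(s)),\\
f^*(\nabla f(y))=\inner{\nabla f(y)}y-f(y),\qquad y\in\partial f^*(\nabla f(y)).
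\end{gathered}
\end{equation}
By weak duality, $\da\ge-\pa_*$. Hence $\pa(y)+\da(\nabla f(y))$ is a computable upper bound on the error at $y$. It is the gap of the single-cut certificate of~\cite{BL26}. As in that work, we measure progress against its value at the starting point $y_0\in\dom h$:
\begin{equation}\label{eq:Delta}
\Delta:=\pa(y_0)+\da(\nabla f(y_0))=\max_x\{\inner{\nabla f(y_0)}{y_0-x}+h^\alpha(y_0)-h^\alpha(x)\}.
\end{equation}

The \emph{Jensen gap} of a convex function $F$ at $u,v\in\dom F$ is
\[
J_F(u,v):=qF(u)+\eta F(v)-F(qu+\eta v)\ge0.
\]
Condition~\eqref{P} makes $\kappa h^\alpha-f$ convex, so $J_{h^\alpha}\ge J_f/\kappa$. Likewise, \eqref{D} gives $J_{f^*}\ge J_G/\kappa$. Since $1+1/\kappa=1/q$,
\begin{equation}\label{eq:jensen}
\eqref{P}\ \Longrightarrow\ J_{\pa}\ge J_f/q,\qquad\qquad \eqref{D}\ \Longrightarrow\ J_{\da}\ge J_G/q.
\end{equation}

The next lemma is a standard property of infimal convolution, and it is our source of functions satisfying~\eqref{D}. Its proof is in Appendix~\ref{app:tech}.

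\begin{lemma}\label{lem:smooth}
Let $\xi:\R^n\to\R$ be convex and differentiable, let $g$ be convex and continuous on a nonempty compact convex set $C$, and let $b\ge0$. Define $f(y)=\min_{x\in C}\{\xi(y+bx)+bg(x)\}$. Then:
\begin{itemize}
\item[a)] $f$ is convex and differentiable, and $\nabla f(y)=\nabla\xi(y+bx)$ for every minimizer $x$;
\item[b)] if $b=1/\kappa$, $\dom h=C$, and $h^\alpha=g$ on $C$, then~\eqref{D} holds.
\end{itemize}
\end{lemma}

\begin{definition}[$N$-Round Method]\label{def:method}
An $N$-round method is a deterministic algorithm that receives $n,L,\alpha,y_0$ and uses two oracles.
\begin{itemize}
\item The \emph{first-order oracle} takes any $y\in\R^n$. It returns $f(y)$, $\nabla f(y)$, $h(y)$, $w(y)$ and, if it exists, $\nabla w(y)$.
\item The \emph{GLMO} takes any $v\in\R^n$ and $\alpha'>0$. It returns the minimizer and the minimum of $\inner v\cdot+h+\alpha'w$.
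\end{itemize}
A \emph{round} is a batch of first-order queries, all chosen before any is answered. The method uses $N$ rounds and outputs a point. It may call the GLMO adaptively before, between, and after the rounds. Its total number of calls is bounded by an arbitrary constant that does not depend on the instance or on $n$.
\end{definition}

We denote by $\cR_N^{\rm P}$ the infimum, over $N$-round methods, of the worst ratio $(\pa(y)-\pa_*)/\Delta$ at the output $y$. The worst case is taken over all dimensions and all instances with $\Delta>0$ that satisfy~\eqref{P}. We define $\cR_N^{\rm D}$ and $\cR_N^{\rm PD}$ in the same way under~\eqref{D} and under both conditions.

\section{One-Average Methods}\label{sec:one}
A single average can be kept in either space. Modified dual averaging (MDA)~\cite{BL26} starts from $s_0=\nabla f(y_0)$ and iterates
\begin{equation}\tag{MDA}
s_{k+1}=qs_k+\eta\nabla f(X(s_k)).
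\end{equation}
It reports the points $y_{k+1}=qy_k+\eta X(s_{k+1})$. Its mirror image is the generalized conditional gradient (GCG) method applied to~\eqref{eq:primal},
\begin{equation}\tag{GCG}
y_{k+1}=qy_k+\eta X(\nabla f(y_k)).
\end{equation}
Each condition bounds the Jensen gap of one of these steps from below by a primal-dual gap.

\begin{lemma}\label{lem:step}
The following statements hold.
\begin{itemize}
\item[a)] Let $s\in\R^n$, $\bar s=\nabla f(X(s))$, and $\hat s=qs+\eta\bar s$. Under~\eqref{P},
\[J_G(s,\bar s)\ge\eta\,[\pa(X(\hat s))+\da(\bar s)].\]
\item[b)] Let $y\in\dom h$, $\bar y=X(\nabla f(y))$, and $\hat y=qy+\eta\bar y$. Under~\eqref{D},
\[J_f(y,\bar y)\ge\eta\,[\pa(\bar y)+\da(\nabla f(\hat y))].\]
\end{itemize}
\end{lemma}

The resulting rates are essentially known~\cite{Bac15,BL26,GP23,LFN18}. We record them because we need the constants. Both proofs are in Appendix~\ref{app:one}.

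\begin{proposition}\label{prop:one}
Under~\eqref{P}, MDA satisfies $\pa(y_k)+\da(s_k)\le q^k\Delta$. Under~\eqref{D}, GCG satisfies $\pa(y_k)-\pa_*\le q^k\Delta$. Hence $\cR_N^{\rm P}\le q^{N-1}$ and $\cR_N^{\rm D}\le q^N$ for all $N\ge1$.
\end{proposition}

When both conditions hold, both steps make progress. The next section combines them.

\section{A Two-Average Method}\label{sec:two}
Algorithm~\ref{alg} runs one GCG step and one MDA step in each round. Each side then keeps the best of three candidates, one of which is the response to the other side's new average. The idea of running primal and dual iterations together, and restarting each from the other's responses, goes back to Zhu and Rockafellar~\cite{ZR93} in extended linear-quadratic programming. It differs from the two-average method of~\cite{ZZ23} studied in~\cite{BL26}, where each average moves toward the response to the other.

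\begin{algorithm}[H]
\caption{Coupled Averaging (CA)}\label{alg}
\begin{algorithmic}
\REQUIRE $y_0\in\dom h$. Query $y_0$, and set $s_0=\hat s_0=\nabla f(y_0)$ and $\Psi_0=\da(s_0)$.
\FOR{$k\ge0$}
\STATE \textbf{1.} Set $\bar y_k=X(\nabla f(y_k))$ and $\hat y_{k+1}=qy_k+\eta\bar y_k$.
\STATE \textbf{2.} In one round, query $\hat y_{k+1}$, $\bar y_k$, $X(\hat s_k)$, and $X(s_k)$. Among the first three, let $y_{k+1}$ be a point with the smallest value of $\pa$.
\STATE \textbf{3.} Set $\bar s_k=\nabla f(X(s_k))$, $\hat s_{k+1}=qs_k+\eta\bar s_k$, and
\[\hat\Psi_{k+1}=q\Psi_k+\eta\da(\bar s_k)-J_G(s_k,\bar s_k)/q.\]
\STATE \textbf{4.} Let $(s_{k+1},\Psi_{k+1})$ be a pair with the smallest second entry among
\[(\hat s_{k+1},\hat\Psi_{k+1}),\qquad(\bar s_k,\da(\bar s_k)),\qquad\big(\nabla f(\hat y_{k+1}),\da(\nabla f(\hat y_{k+1}))\big).\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm evaluates $\da$ only at observed gradients, where~\eqref{eq:conj} applies. The scalar $\Psi_k$ stands in for $\da(s_k)$, and apart from this the primal and dual updates are mirror images. Each iteration needs four GLMO calls, at $\hat s_{k+1}$, $\bar s_k$, $\nabla f(\hat y_{k+1})$, and $\nabla f(y_{k+1})$.

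The rate is governed by a Fibonacci-type sequence. Let $\beta=(\kappa+1)/\kappa^2$ and
\begin{equation}\label{eq:c}
c_{-1}=0,\quad c_0=1,\quad c_{t+1}=c_t+\beta c_{t-1},\qquad\text{that is,}\qquad c_t=\frac{(\kappa+1)^{t+1}+(-1)^t}{\kappa^t(\kappa+2)}.
\end{equation}

\begin{theorem}\label{thm:two}
Assume~\eqref{P} and~\eqref{D}. Then Algorithm~\ref{alg} satisfies the following:
\begin{itemize}
\item[a)] $\pa(y_k)+\da(s_k)\le\pa(y_k)+\Psi_k\le\Delta/c_{2k}$ for all $k\ge0$;
\item[b)] $\pa(\hat y_{k+1})+\da(\nabla f(\hat y_{k+1}))\le\kappa\Delta/c_{2k}$ for all $k\ge0$;
\item[c)] for all $N\ge1$, the point
\[
\tilde y_N=\frac{c_{2N-2}\,(q^{-1}\hat y_N+\kappa^{-2}\bar y_{N-1})+\beta c_{2N-3}\,X(\hat s_{N-1})}{c_{2N}}
\]
is available after $N$ rounds, and
\[
\pa(\tilde y_N)-\pa_*\le\frac\Delta{c_{2N}}=q^{2N}\frac{1+\eta}{1+\eta^{2N+1}}\,\Delta.
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Proof Sketch.} List the primal and dual errors alternately as $d_0,d_1,\dots$. Lemma~\ref{lem:step} and~\eqref{eq:jensen} give $d_t\ge(1+\beta)d_{t+2}+\beta d_{t+3}$, so each step uses both conditions. Substituting this repeatedly into $\Delta=d_0+d_1$ generates the coefficients $c_t$. Appendix~\ref{app:two} has the details.

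\medskip
The quantity $\pa(y_k)+\Psi_k$ in part (a) is computable, and its validity as an error bound relies on~\eqref{D}. Part (b) gives a single-cut certificate with the same contraction factor, which is valid by convexity alone.

\section{Matching Lower Bounds}\label{sec:lower}
Under the norm assumptions, a third average would now improve the rate to $1-\Theta(\kappa^{-1/2})$ for large $\kappa$. Our main result shows that, under relative smoothness, none of the three bounds above can be improved.

\begin{theorem}\label{thm:lower}
For all $L,\alpha>0$ and $N\ge1$, the minimax errors of $N$-round methods are
\[
\cR_N^{\rm P}=q^{N-1},\qquad\cR_N^{\rm D}=q^N,\qquad\cR_N^{\rm PD}=q^{2N}\frac{1+\eta}{1+\eta^{2N+1}}.
\]
Against a method that makes at most $Q$ oracle calls, each value is approached by instances in dimension $Q+N+2$ in which $w$ is differentiable and $h$ is the indicator of a polytope.
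\end{theorem}

\noindent\textbf{Proof Sketch.} We use a zero-chain~\cite{NY83,CDHS20}, in which each round reveals one coordinate. In game terms, the two players climb a ladder, and each best response outbids the opponent by one rung. Flat regions keep later rungs hidden, as in~\cite{WS16}.

Each condition can be enforced alone by a known device. For~\eqref{P}, one adds $f$ to the regularizer, as in~\cite{DTdB22}. For~\eqref{D}, one smooths $f$ by infimal convolution, as in~\cite{GN15}, with the regularizer as the kernel. Applying either device can destroy the other condition. We therefore solve for both at once, through the fixed-point system
\[
h^\alpha=\frac f\kappa+r\ \text{ on }\dom h,\qquad f(y)=\min_x\Big\{\xi\Big(y+\frac x\kappa\Big)+\frac{h^\alpha(x)}\kappa\Big\}+\text{const},
\]
with explicit convex functions $\xi$ and $r$. We choose $r$ so that the GLMO reveals no new coordinate and $\nabla w$ reveals at most one. Each condition forces the payoff to shrink by a factor $q$ per rung. The solution can be evaluated along the path of best responses, which gives the exact constants. The full proof is in Appendix~\ref{app:lower}.

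\medskip
Since $\cR_N^{\rm PD}\ge q^{2N}\ge e^{-2N/\kappa}$, a guarantee of error $\varepsilon$ requires at least $\frac\kappa2\log(\Delta/\varepsilon)$ rounds, even under both conditions. The lower bounds also cover methods with one query per round. For these, the values under~\eqref{P} and under~\eqref{D} remain exact. Under both conditions, we show only that their minimax error lies between $\cR_N^{\rm PD}$ and $q^N$.

\section{Connections to Entropic Regularization}\label{sec:ent}
In Theorem~\ref{thm:lower}, as in~\cite{DTdB22}, the regularizer is part of the hard instance. We now fix it to be the entropy from the matrix game example of~\cite{BL26} and let the method know it completely.

\begin{theorem}\label{thm:ent}
Let $N,K\ge1$ be integers, set $m=N+1$ and $p=\lceil4mK\kappa\rceil$, and suppose that
\[m\,(14+4\log p)\le\kappa.\]
Let $n=p^m$, let $h$ be the indicator of the unit simplex, and let $y_0$ be its barycenter. Let $w(x)=\log n+\sum_ix_i\log x_i$, so that $M=\log n$. Consider any randomized method that knows $h$ and $w$ and uses $N$ rounds, each with at most $K$ queries in the simplex. Then there is a convex differentiable $f$ satisfying~\eqref{P} and~\eqref{D}, with $\Delta\le L$, such that with probability at least $3/4$ the output $y$ satisfies
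\[
\pa(y)-\pa_*\ge L/2\qquad\text{and}\qquad\phi(y)-\phi_*\ge L/2>2\alpha M.
\]
\end{theorem}

\noindent\textbf{Proof Sketch.} The coordinates are the leaves of a tree, and $\xi$ penalizes mass that leaves a hidden path. The curvature of the entropy decreases when mass is added. Hence the smoothing of Lemma~\ref{lem:smooth} preserves~\eqref{P}, and no fixed point is needed. See Appendix~\ref{app:ent}.

\medskip
Thus $\Omega(\kappa/\log(K\kappa))$ rounds are needed to bring the error below $\Delta/2$. With the choice $\alpha=\varepsilon/(2M)$ of~\cite{BL26}, the same number is needed on these instances to find an $\varepsilon$-solution of the unregularized problem. Compared with~\cite{AO26}, the theorem imposes the additional condition~\eqref{D}, but it uses exponential dimension.

\section{Conclusion}\label{sec:conc}
We found the exact minimax error of deterministic methods with oracle access to the regularizer under primal, dual, and two-sided relative smoothness. Measured in rounds, one average is optimal under one condition and two averages are optimal under both. The acceleration that a third average provides in~\cite{BL26} therefore depends on more than relative smoothness of the primal and dual problems.

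Three questions remain open here. The first is the exact error under both conditions with one query per round. The second is the exact error when the regularizer is fully known. The third is whether Theorem~\ref{thm:ent} holds in polynomial dimension.

\appendix
\section{Technical Results}\label{app:tech}
\noindent\textbf{Proof of Lemma~\ref{lem:smooth}}: a) The minimum is attained, and $f$ is convex as a partial minimum of a jointly convex function. If $x$ is a minimizer at $y$, then
\[f(y')-f(y)\le\xi(y'+bx)-\xi(y+bx)\quad\text{for all }y'.\]
So every subgradient of $f$ at $y$ is a subgradient of $\xi$ at $y+bx$. Hence $\partial f(y)=\{\nabla\xi(y+bx)\}$.

b) Substituting $u=y+bx$ gives
\[f^*(s)=\sup_{u\in\R^n,\,x\in C}\{\inner s{u-bx}-\xi(u)-bg(x)\}=\xi^*(s)+bG(s).\]
Therefore $\kappa f^*-G=\kappa\xi^*$, which is convex.\QEDA

\medskip
We also need the usual relative smoothness inequality for a nonsmooth reference function.

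\begin{lemma}\label{lem:rel}
Let $\Phi$ be proper and convex, let $F$ be differentiable, and suppose that $\kappa\Phi-F$ is convex. If $v\in\partial\Phi(x)$ and $u\in\dom\Phi$, then
\[F(u)-F(x)-\inner{\nabla F(x)}{u-x}\le\kappa\,[\Phi(u)-\Phi(x)-\inner v{u-x}].\]
\end{lemma}
\begin{proof}
Let $R=\kappa\Phi-F$ and $x_t=x+t(u-x)$ for $t\in(0,1]$. Then
\[R(u)-R(x)\ge\frac{R(x_t)-R(x)}t\ge\kappa\inner v{u-x}-\frac{F(x_t)-F(x)}t.\]
Letting $t\downarrow0$ proves the claim.
\end{proof}

\section{One-Average Analysis}\label{app:one}
\noindent\textbf{Proof of Lemma~\ref{lem:step}}: a) Let $x=X(s)$ and $\hat x=X(\hat s)$. By~\eqref{eq:conj},
\[J_G(s,\bar s)=q\,[G(s)+\inner s{\hat x}+h^\alpha(\hat x)]+\eta\,[G(\bar s)+\inner{\bar s}{\hat x}+h^\alpha(\hat x)].\]
The first bracket equals $h^\alpha(\hat x)-h^\alpha(x)+\inner s{\hat x-x}$. By Lemma~\ref{lem:rel} with $(\Phi,F,v)=(h^\alpha,f,-s)$, it is at least
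\[\kappa^{-1}[f(\hat x)-f(x)-\inner{\bar s}{\hat x-x}]=\kappa^{-1}[f(\hat x)+f^*(\bar s)-\inner{\bar s}{\hat x}].\]
Since $q/\kappa=\eta$, the inner products cancel and the claim follows.

b) Let $z=\nabla f(y)$ and $\hat z=\nabla f(\hat y)$. By~\eqref{eq:conj},
\[J_f(y,\bar y)=q\,[f(y)+f^*(\hat z)-\inner{\hat z}y]+\eta\,[f(\bar y)+f^*(\hat z)-\inner{\hat z}{\bar y}].\]
The first bracket equals $f^*(\hat z)-f^*(z)-\inner y{\hat z-z}$. By Lemma~\ref{lem:rel} with $(\Phi,F,v)=(f^*,G,y)$, it is at least
\[\kappa^{-1}[G(\hat z)-G(z)+\inner{\bar y}{\hat z-z}]=\kappa^{-1}[G(\hat z)+h^\alpha(\bar y)+\inner{\hat z}{\bar y}].\]
The claim follows as in (a).\QEDA

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:one}}: For MDA, Lemma~\ref{lem:step}(a) and $J_{\da}\ge J_G$ give
\[\da(s_{k+1})+\eta\pa(X(s_{k+1}))\le q\da(s_k).\]
By convexity of $\pa$, it follows that $\pa(y_{k+1})+\da(s_{k+1})\le q[\pa(y_k)+\da(s_k)]$. The point $y_{N-1}$ requires $N$ gradients.

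For GCG, Lemma~\ref{lem:step}(b), $J_{\pa}\ge J_f$, and weak duality give
\[\pa(y_{k+1})\le q\pa(y_k)-\eta\da(\nabla f(y_{k+1}))\le q\pa(y_k)+\eta\pa_*.\]
Finally, $\pa(y_0)-\pa_*\le\Delta$, and $y_N$ requires $N$ gradients.\QEDA

\section{Two-Average Analysis}\label{app:two}
\noindent\textbf{Proof of Theorem~\ref{thm:two}}: If $\Psi_k\ge\da(s_k)$, then~\eqref{eq:jensen} gives
\[\da(\hat s_{k+1})=q\da(s_k)+\eta\da(\bar s_k)-J_{\da}(s_k,\bar s_k)\le\hat\Psi_{k+1}.\]
By induction, $\Psi_k\ge\da(s_k)$ for all $k$.

Adding a constant to $f$ shifts $\pa$ by that constant and shifts $\da$, $\Psi_k$, and $\hat\Psi_k$ by its negative. It does not change the iterates. We may thus assume $\pa_*=0$, so that all of these quantities are nonnegative.

By~\eqref{eq:jensen}, Lemma~\ref{lem:step}(b), and $\eta/q=1/\kappa$,
\[\pa(\hat y_{k+1})\le q\pa(y_k)+\eta\pa(\bar y_k)-\kappa^{-1}[\pa(\bar y_k)+\da(\nabla f(\hat y_{k+1}))].\]
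We divide by $q$ and use $(\kappa^{-1}-\eta)/q=\kappa^{-2}$ and $1/(\kappa q)=\beta$. The same computation applies to the definition of $\hat\Psi_{k+1}$, with Lemma~\ref{lem:step}(a). This gives
\begin{align}
\pa(y_k)&\ge q^{-1}\pa(\hat y_{k+1})+\kappa^{-2}\pa(\bar y_k)+\beta\,\da(\nabla f(\hat y_{k+1})),\label{eq:ps}\\
\Psi_k&\ge q^{-1}\hat\Psi_{k+1}+\kappa^{-2}\da(\bar s_k)+\beta\,\pa(X(\hat s_{k+1})).\label{eq:ds}
\end{align}
Set $d_{2k}=\pa(y_k)$ and $d_{2k+1}=\Psi_k$. Since $q^{-1}+\kappa^{-2}=1+\beta$, the selection rules in Steps \textbf{2} and \textbf{4} turn~\eqref{eq:ps} and~\eqref{eq:ds} into
\begin{equation}\label{eq:rec}
d_t\ge(1+\beta)d_{t+2}+\beta d_{t+3}\qquad(t\ge0).
\end{equation}
We claim that
\begin{equation}\label{eq:inv}
\Delta\ge c_td_t+c_{t+1}d_{t+1}+\beta c_{t-1}d_{t+2}\qquad(t\ge0).
\end{equation}
For $t=0$ this is an equality. To pass from $t$ to $t+1$, insert~\eqref{eq:rec} and use
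\begin{equation}\label{eq:cid}
(1+\beta)c_t+\beta c_{t-1}=c_{t+1}+\beta c_t=c_{t+2}.
\end{equation}

a) Take $t=2k$ in~\eqref{eq:inv} and use $c_{2k+1}\ge c_{2k}$.

b) Both $q^{-1}$ and $\beta$ are at least $1/\kappa$. So~\eqref{eq:ps} bounds the left-hand side by $\kappa d_{2k}\le\kappa\Delta/c_{2k}$.

c) The initialization and iterations $0,\dots,N-2$ use $N$ rounds. After them, the three points that define $\tilde y_N$ require only the GLMO. For $N\ge2$, we apply~\eqref{eq:inv} with $t=2N-3$, then~\eqref{eq:ds} with $k=N-2$ and~\eqref{eq:ps} with $k=N-1$. Dropping nonnegative terms, we get
\[
\Delta\ge\beta c_{2N-3}\,\pa(X(\hat s_{N-1}))+c_{2N-2}\,[q^{-1}\pa(\hat y_N)+\kappa^{-2}\pa(\bar y_{N-1})].
\]
For $N=1$, the same inequality follows from $\Delta\ge d_0$, \eqref{eq:ps}, and $c_{-1}=0$. By~\eqref{eq:cid}, the three weights sum to $c_{2N}$. Convexity then gives $\pa(\tilde y_N)\le\Delta/c_{2N}$. The closed form in~\eqref{eq:c} holds because the recurrence has characteristic roots $1+1/\kappa$ and $-1/\kappa$.\QEDA

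\section{Lower Bound Analysis}\label{app:lower}
\subsection{Construction of the Chain}
We treat the three classes together. Let $a=1/\kappa$ if~\eqref{P} is required and $a=0$ otherwise. Let $b=1/\kappa$ if~\eqref{D} is required and $b=0$ otherwise. Put $m=N+1$ and $C=[0,1]^m$. Let $E_k\subseteq\R^m$ be the span of the unit vectors $e_1,\dots,e_k$, with $E_0=\{0\}$.

Fix $\theta\in(0,1/2)$, which will later tend to zero. Let $\sigma$ be the convex function with $\sigma(0)=0$ and $\sigma'(t)=\min\{1,\max\{0,t/\theta\}\}$. Thus $\sigma(t)=0$ for $t\le0$ and $\sigma(t)=t-\theta/2$ for $t\ge\theta$. Define
\[
\gamma=\frac{1-\theta}{1+b},\qquad B_1=1,\qquad A_{j+1}=\frac{1-2\theta}{1+a}B_j,\qquad B_{j+1}=\gamma A_{j+1}\qquad(1\le j<m),
\]
and set $A_{m+1}=B_{m+1}=0$. With $t_j(u)=u_{j-1}-b-\gamma u_j$, define the convex differentiable functions
\begin{align*}
\xi(u)&=-u_1+\sum_{j=2}^mA_j\,\sigma(t_j(u)),\\
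r(x)&=ax_1+a\theta\sum_{j=2}^mB_j\,\sigma\Big(x_{j-1}+\frac{x_j}\theta\Big)+\frac\theta2\sum_{j=1}^mB_jx_j^2.
\end{align*}
The rungs of the ladder are $x^0=0$ and
\[
x^k=e_1+\dots+e_k,\qquad z^k=\sum_{j<k}(A_{j+1}-B_j)e_j-B_ke_k\qquad(1\le k\le m).
\]
Every $t_j$ equals $\theta$ at $(1+b)x^m$, so $\nabla\xi((1+b)x^m)=z^m$. Also,
\begin{equation}\label{eq:dr}
\partial_jr(x^k)=aB_j+a\theta B_{j+1}+\theta B_j\qquad(j\le k).
\end{equation}
Let $\omega=(1+a)z^m+\nabla r(x^m)$. Using $aB_{j+1}\le(1+a)A_{j+1}\le B_j$, we find
\begin{equation}\label{eq:omega}
\omega_j=\theta(aB_{j+1}-B_j)\le0\quad(j<m),\qquad\omega_m=-(1-\theta)B_m.
\end{equation}

\begin{lemma}\label{lem:fix}
There are a convex differentiable $F:\R^m\to\R$ and a constant $\zeta$ such that $\nabla F(x^m)=z^m$ and, with $g:=aF+r$,
\begin{equation}\label{eq:fix}
F(y)=\min_{x\in C}\{\xi(y+bx)+bg(x)\}-\zeta\qquad(y\in\R^m).
\end{equation}
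\end{lemma}
\begin{proof}
Let $\zeta=\xi((1+b)x^m)+br(x^m)$ and $F_0(y)=\inner{z^m}{y-x^m}$. Let $\mathcal C$ be the set of finite convex functions $\Phi\ge F_0$ with $\Phi(x^m)=0$. For $\Phi\in\mathcal C$, define the convex function
\[(\cT\Phi)(y)=\min_{x\in C}\{\xi(y+bx)+ab\,\Phi(x)+br(x)\}-\zeta.\]
Linearizing $\xi$ at $(1+b)x^m$ and $r$ at $x^m$, and using $\omega\le0$, gives
\[(\cT\Phi)(y)\ge F_0(y)+b\min_{x\in C}\inner\omega{x-x^m}=F_0(y).\]
Taking $x=x^m$ gives $(\cT\Phi)(y)\le\xi(y+bx^m)-\xi((1+b)x^m)$, which vanishes at $y=x^m$. Hence $\cT$ maps $\mathcal C$ into itself.

The map $\cT$ is monotone and $\cT F_0\ge F_0$. So the functions $\cT^iF_0$ increase, and by the upper bound they converge to some $F\in\mathcal C$. Finite convex functions are continuous, so Dini's theorem makes the convergence uniform on $C$. Therefore $F=\cT F$, which is~\eqref{eq:fix}. By Lemma~\ref{lem:smooth}(a), $F$ is differentiable. Since $F\ge F_0$ with equality at $x^m$, we have $\nabla F(x^m)=z^m$.
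\end{proof}

The function $g$ is differentiable and strongly convex. The next lemma limits what the oracles reveal.

\begin{lemma}\label{lem:chain}
For $0\le k<m$, the following hold:
\begin{itemize}
\item[a)] $\nabla g\ge0$ coordinatewise on $C$;
\item[b)] if $v\in E_k$, then the minimizer of $\inner v\cdot+g$ over $C$ lies in $E_k$;
\item[c)] if $y\in E_k$, then $\nabla F(y)$ and $\nabla g(y)$ lie in $E_{k+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
a) Let $x\in C$. Then $\nabla F(x)=\nabla\xi(u)$, where $u=x+bx'$ for some $x'\in C$. For $j\ge2$ we have $t_j(u)\le x_{j-1}$, and so
\[\partial_jF(x)\ge-B_j\sigma'(x_{j-1}),\qquad\partial_jr(x)\ge aB_j\sigma'(x_{j-1}).\]
Also $\partial_1F(x)\ge-1$ and $\partial_1r(x)\ge a$. Hence $a\nabla F(x)+\nabla r(x)\ge0$.

b) By (a), setting the coordinates beyond $k$ to zero does not increase the objective. The minimizer is unique, so it lies in $E_k$.

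c) Take a minimizer in~\eqref{eq:fix}, and let $x$ be obtained from it by setting the coordinates beyond $k+1$ to zero. This does not increase $g$, and it does not change the terms of $\xi$ with $j\le k+1$. For $j\ge k+2$ we now have $t_j(y+bx)=bx_{j-1}-b\le0$, so these nonnegative terms vanish together with their gradients. Thus $x$ is also a minimizer, and $\nabla F(y)=\nabla\xi(y+bx)\in E_{k+1}$. Finally, $\nabla r(y)\in E_{k+1}$ because $\sigma'(0)=0$.
\end{proof}

\subsection{Analysis of the Gaps}
Below, $\mathcal O(\theta)$ refers to $\theta\to0$ with $N$ and $\kappa$ fixed, and $0^0=1$.

\begin{lemma}\label{lem:val}
The following hold:
\begin{itemize}
\item[a)] if $x\in C$ and $x_m=0$, then $(F+g)(x)-(F+g)(x^m)\ge(1-\theta)B_m$;
\item[b)] the quantity $\Delta_\theta:=\max_{x\in C}\{-\inner{\nabla F(0)}x+g(0)-g(x)\}$ satisfies
\[\Delta_\theta=1-\sum_{i=1}^Na(ab)^{i-1}B_{i+1}+\mathcal O(\theta).\]
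\end{itemize}
\end{lemma}
\begin{proof}
a) The gradient of $F+g$ at $x^m$ is $\omega$. The claim follows from convexity and~\eqref{eq:omega}.

b) We first show, for $k=m,m-1,\dots,1$, that
\begin{itemize}
\item[(i)] $x^k$ minimizes $\inner{z^k}\cdot+g$ over $C$;
\item[(ii)] $x^k$ attains the minimum in~\eqref{eq:fix} at $y=x^{k-1}$, and $\nabla F(x^{k-1})=z^k$.
\end{itemize}
At step $k$ we know that $\nabla F(x^k)=z^{\min\{k+1,m\}}$, either from Lemma~\ref{lem:fix} or from the previous step. For $j\le k$, this gives $\partial_jF(x^k)=z_j^m$, and we also have $z_j^k\le z_j^m$. By~\eqref{eq:dr} and~\eqref{eq:omega},
\[z_j^k+\partial_jg(x^k)\le\omega_j\le0\qquad(j\le k).\]
For $j>k$, we have $z_j^k+\partial_jg(x^k)\ge0$ by Lemma~\ref{lem:chain}(a). These are the optimality conditions on the box, so (i) holds.

Now let $u=x^{k-1}+bx^k$. For the indices $2\le j\le m$, we have $t_j(u)=\theta$ if $j<k$, $t_j(u)=1-\gamma b=\gamma+\theta$ if $j=k$, and $t_j(u)\le0$ if $j>k$. Hence $\nabla\xi(u)=z^k$. The objective in~\eqref{eq:fix} at $y=x^{k-1}$ therefore has gradient $b(z^k+\nabla g(x^k))$ at $x^k$. The same optimality conditions and Lemma~\ref{lem:smooth}(a) give (ii).

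Set $x^{m+1}=x^m$. The values of $t_j$ just computed and the definition of $r$ give
\begin{align*}
\xi(x^{k-1}+bx^k)&=B_k-(1+b)+\mathcal O(\theta)&&(1\le k\le m+1),\\
r(x^k)-r(x^{k-1})&=aB_k+\mathcal O(\theta)&&(1\le k\le m).
\end{align*}
Moreover, $F(x^{k-1})=\xi(x^{k-1}+bx^k)+bg(x^k)-\zeta$ for $1\le k\le m+1$. For $k\le m$ this is (ii), and for $k=m+1$ both sides vanish by the construction in Lemma~\ref{lem:fix}.

Let $\delta_k=g(x^k)-g(x^{k-1})$, so that $\delta_{m+1}=0$. From $g=aF+r$ we obtain, for $k\le m$,
\[\delta_k=a\,[B_{k+1}-B_k+b\delta_{k+1}]+aB_k+\mathcal O(\theta)=aB_{k+1}+ab\,\delta_{k+1}+\mathcal O(\theta).\]
By (i) and (ii) with $k=1$, we have $\Delta_\theta=1-\delta_1$. Unrolling the recursion proves the claim.
\end{proof}

\subsection{Analysis of Arbitrary Methods}
\noindent\textbf{Proof of Theorem~\ref{thm:lower}}: The upper bounds are Proposition~\ref{prop:one} and Theorem~\ref{thm:two}(c). For the lower bounds, fix a method that makes at most $Q$ calls. Let $n=Q+m+1$ and $y_0=0$.

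\emph{The instances.} For a matrix $U\in\R^{n\times m}$ with orthonormal columns $u^1,\dots,u^m$, let $h$ be the indicator of $UC$ and set
\[f(y)=F(U^\top y),\qquad w(y)=\alpha^{-1}[g(U^\top y)-g(0)].\]
On $\dom h$, the function $w$ is bounded and strongly convex, and it is nonnegative by Lemma~\ref{lem:chain}(a). If $a=1/\kappa$, then $Lw-f$ equals $\kappa r(U^\top\cdot)$ up to a constant, so~\eqref{P} holds. If $b=1/\kappa$, then~\eqref{eq:fix} gives
\[f(y)=\min_{x\in UC}\{\xi(U^\top(y+bx))+bh^\alpha(x)\}+\text{const},\]
so~\eqref{D} holds by Lemma~\ref{lem:smooth}(b). By~\eqref{eq:Delta}, $\Delta=\Delta_\theta$.

\emph{The choice of $U$.} We choose the columns during the run, following~\cite{NY83}. When batch $k$ is submitted, let $u^k$ be a unit vector orthogonal to the earlier columns and to all query points and GLMO directions so far, including this batch. When the output $y$ is announced, choose $u^m$ in the same way and also orthogonal to $y$. There are at most $Q+m<n$ constraints each time.

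A point $y'$ of batch $k$ then satisfies $U^\top y'\in E_{k-1}$. By Lemma~\ref{lem:chain}(c), the values and gradients of $f$ and $w$ at $y'$ are determined by $u^1,\dots,u^k$. So is $h(y')$, because $y'\in UC$ if and only if $y'=UU^\top y'$ and $U^\top y'\in C$. A GLMO direction $v$ submitted after exactly $k$ batches satisfies $U^\top v\in E_k$. By Lemma~\ref{lem:chain}(b), applied to $(\alpha/\alpha')U^\top v$, its answer is also determined by $u^1,\dots,u^k$.

Hence every answer can be given when it is requested, and it is correct for every admissible completion of $U$. In particular, the bound $Q$ applies to this run.

\emph{The error.} The output is either infeasible or of the form $Ux$ with $x\in C$ and $x_m=0$. By Lemma~\ref{lem:val}(a),
\[\frac{\pa(y)-\pa_*}\Delta\ge\frac{(1-\theta)B_{N+1}}{\Delta_\theta}.\]
As $\theta\to0$, we have $B_{i+1}\to[(1+a)(1+b)]^{-i}$. Lemma~\ref{lem:val}(b) gives the following limits.
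\begin{itemize}
\item Under~\eqref{P}, $B_{N+1}\to q^N$ and $\Delta_\theta\to1-q/\kappa=q$.
\item Under~\eqref{D}, $B_{N+1}\to q^N$ and $\Delta_\theta\to1$.
\item Under both, $B_{N+1}\to q^{2N}$. Since $\kappa\eta^{2i}=\eta^{2i-1}-\eta^{2i}$,
\[\Delta_\theta\to1-\kappa\sum_{i=1}^N\eta^{2i}=\sum_{i=0}^{2N}(-\eta)^i=\frac{1+\eta^{2N+1}}{1+\eta}.\]
\end{itemize}
In each case $\Delta_\theta>0$ for small $\theta$, and the ratio tends to the claimed value.\QEDA

\section{Entropic Analysis}\label{app:ent}
\noindent\textbf{Proof of Theorem~\ref{thm:ent}}: Index the coordinates by the words of length $m$ over $p$ letters, and fix a word $\pi$. Let $S_j$ be the set of words that agree with $\pi$ in the first $j$ letters, and let $T_j=S_{j-1}\setminus S_j$. Write $u(S)=\sum_{i\in S}u_i$.

Put $\tau=2/\kappa$. Let $\rho(t)=0$ for $t\le\tau$ and $\rho'(t)=L\min\{1,\log(t/\tau)\}$ for $t\ge\tau$. Then $\rho$ is convex, differentiable, and nondecreasing, and $\rho(t)\ge L(t-e\tau)$. Also $\rho''(t)\le L/t$ for all $t>0$ other than $\tau$ and $e\tau$. For $1\le k\le m$, define
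\[
\xi_k(u)=\sum_{j=1}^k\rho(u(T_j)),\qquad f_k(y)=\min_{x\in\dom h}\Big\{\xi_k\Big(y+\frac x\kappa\Big)+\frac{\alpha w(x)}\kappa\Big\},
\]
and let $f=f_m$. The function $f_k$ depends only on the first $k$ letters of $\pi$.

\emph{The assumptions.} By Lemma~\ref{lem:smooth}, $f$ is convex and differentiable, satisfies~\eqref{D}, and has gradients in $[0,L]^n$. Since $w(y_0)=0\le w$, formula~\eqref{eq:Delta} gives $\Delta\le L$.

For fixed $x\in\dom h$, consider $y\mapsto Lw(y)-\xi_m(y+x/\kappa)$ along a segment with direction $v$ in the open positive orthant. It is continuously differentiable and piecewise twice differentiable. Its second derivative is at least
\[L\sum_i\frac{v_i^2}{y_i}-L\sum_{j=1}^m\frac{v(T_j)^2}{y(T_j)}\ge0,\]
by the Cauchy--Schwarz inequality on the disjoint sets $T_j$. By continuity, the function is convex on the simplex. Thus $Lw-f$ is a maximum of convex functions, and~\eqref{P} holds.

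\emph{The information.} Call a point $y$ of the simplex \emph{$k$-light} if $y(S_k)<1/\kappa$. For $y'$ near such a point, $x\in\dom h$, and $j>k$, we have $(y'+x/\kappa)(T_j)<\tau$. Hence $f=f_k$ in a neighborhood of every $k$-light point.

Draw $\pi$ uniformly and fix the random seed of the method. We may assume that the output is feasible, and we regard it as a query of round $m$. Consider the event that, for every $j<k$, all queries of round $j$ are $j$-light. By induction, this event is determined by the first $k-1$ letters of $\pi$, and on it so are the queries of round $k$.

Given these letters, each such query $y$ has $\mathbb E\,y(S_k)\le1/p$. By Markov's inequality, it fails to be $k$-light with probability at most $\kappa/p$. A union bound shows that the output is $m$-light with probability at least $1-mK\kappa/p\ge3/4$. Averaging over the seed, the same bound holds for some fixed $\pi$.

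\emph{The error.} If $y$ is $m$-light, then monotonicity of $\rho$ and $w\ge0$ give
\[\pa(y)\ge f(y)\ge\xi_m(y)\ge L\,(1-1/\kappa-me\tau)\ge L\,(1-7m/\kappa).\]
At the vertex $e_\pi$, the choice $x=e_\pi$ gives $f(e_\pi)\le\alpha M/\kappa\le\alpha M$, since the hypothesis forces $\kappa\ge1$. Therefore
\[\phi_*\le\pa_*\le2\alpha M=\frac{2Lm\log p}\kappa<\frac L2.\]
Both errors are thus at least $L\,(1-m(7+2\log p)/\kappa)\ge L/2$.\QEDA

\end{document}
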